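\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\DeclareMathOperator{\C}{C}
\newcommand{\Cev}{\C_\textnormal{ev}}
\newcommand{\Codd}{\C_\textnormal{odd}}

\title{Relative to an oracle, time-bounded online Kolmogorov complexity is additive but hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Additive but hard to approximate, relative to an oracle}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $k$ players take turns to produce the bits of a string~$x$. The {\em online complexity} of a player is the length of a shortest program that computes each of his bits from the preceding ones. Bauwens and Marchenko proved that under a space bound, the online complexities of 2 players add up to the complexity of~$x$. Their proof uses an algorithm that computes this complexity. We show that relative to an oracle, additivity in polynomial time can hold without any such algorithm.

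For each efficiently computable non-decreasing $\kappa(t) = t^{o(1)}$, we give an oracle for which complexity with time bound $t$ is additive for up to $\kappa(t)$ players, with polynomial overhead in time and error $O(\log t)$ per player. Yet no circuits of polynomial size separate the strings of complexity $\sqrt n$ from the incompressible ones, and NP is hard on average. For a second oracle, the chain rule without extra conditions holds for up to $\kappa(t)$ strings, but for some $n$-bit strings additivity for 2 players fails by $n/2-o(n)$. Neither oracle exists if $\kappa(t) = t^{\delta}$ with $\delta>0$.
\end{abstract}

\section{Introduction}

Kolmogorov complexity measures the information in a string by the length of its shortest program. Kolmogorov and Levin proved that this information is additive: $\C(x,y)$ equals $\C(x) + \C(y|x)$ up to a logarithmic term. This is known as {\em symmetry of information}.

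Online complexity~\cite{CSVV} extends the question from a pair of strings to a conversation. Let $\C_{j \bmod k}(x)$ be the length of a shortest program that computes each bit of $x$ in a position congruent to $j$ modulo $k$ from the bits before it. For $k=2$ we obtain the {\em odd} and {\em even} complexities. Their sum can exceed $\C(x)$ by a term that is linear in~$|x|$, see~\cite{Bauwens}. On the other hand, Bauwens and Marchenko~\cite{BM} proved that under a space bound, the excess is logarithmic in $|x|$ and in this bound. They attribute the difference to the fact that space-bounded complexity can be computed in small space.

We study whether additivity and computability also go together for polynomial time. Let $\C^t$ denote complexity with time bound~$t$. In the following 2 statements, $t'$ is a fixed polynomial of~$t$. The {\em chain rule for $k$ strings} is
\begin{equation}\label{eq:chain}
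  \sum_{j=1}^k \C^{t'}(y_j \,|\, z, y_1, \ldots, y_{j-1}) \le \C^t(y_1, \ldots, y_k \,|\, z) + O(k \log t),
\end{equation}
and {\em additivity for $k$ players} is
\begin{equation}\label{eq:online}
  \sum_{j=1}^k \C^{t'}_{j \bmod k}(x|z) \le \C^t(x|z) + O(k \log t).
\end{equation}
Both are required for all strings and for all $t \ge 2$ that are at least the total length of the strings. The second statement implies the first, see section~\ref{sec:def}. Time-bounded symmetry of information is \eqref{eq:chain} with $k=2$ and empty~$z$.

Kolmogorov suggested that refuting this symmetry might be a way to prove that exhaustive search is unavoidable, see~\cite{KK}. It holds if $\mathrm P = \mathrm{NP}$ and fails if one-way functions exist~\cite{LM,LW}, and an average-case variant characterizes one-way functions~\cite{HILNO}. It also holds if NP is easy on average~\cite{GK,Hirahara}. As in~\cite{BM}, the latter proofs rely on an algorithm that estimates complexities. Kabanets and Kolokolova showed that for many strings, such an algorithm is necessary.

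\begin{theorem}[\cite{KK}]\label{th:KK}
Allow an extra error $o(|y_1 \cdots y_k|)$ in \eqref{eq:chain}. If this inequality holds for all $k$ with a single polynomial~$t'$, then a polynomial-time algorithm distinguishes $\C^t(x|z) \le a$ from $\C^{\mathrm{poly}(t)}(x|z) > a + o(|x|)$.
\end{theorem}

They also prove a converse under a derandomization assumption. Their characterization does not cover the classical case. Does additivity for 2 strings, or at least for 2 players, already give an efficient algorithm? Our main result is that no relativizing proof can show this, even for a slowly growing number of players.

Call an integer function $\kappa \ge 2$ {\em slow} if it is non-decreasing, computable in polynomial time, and $\kappa(t) = t^{o(1)}$. Constant functions are slow.

\begin{theorem}\label{th:main}
Let $\kappa$ be slow and $0<\alpha<1$. There exist an oracle, a constant $e$ and a function $s(n) = n^{\omega(1)}$ such that relative to the oracle, the following holds.
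\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item Inequality \eqref{eq:online} holds with $t' = t^e$ for all $k \le \kappa(t)$.
\item Each circuit of size $s(n)$ that accepts all $n$-bit $x$ with $\C^{n^e}(x) \le n^\alpha$, accepts a fraction $1-o(1)$ of all $n$-bit strings.
\item For some language in $\mathrm{NP}$, each circuit of size $s(n)$ is correct on at most a fraction $\frac 12+o(1)$ of the $n$-bit inputs.
\end{enumerate}
If $\kappa$ is constant, then for each $\beta<\alpha$ there is such an oracle with $s(n) \ge 2^{n^\beta}$.
\end{theorem}

The next question is whether the chain rule implies additivity for 2 players. Relative to another oracle it does not.

\begin{theorem}\label{th:gap}
Let $\kappa$ be slow. There exist an oracle and a constant $e$ such that relative to the oracle, the following holds.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item For empty $z$, inequality \eqref{eq:chain} holds with $t' = t^e$ for all $k \le \kappa(t)$.
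\item For each polynomial $T$, there are infinitely many $n$ and $n$-bit $x$ with
\[
  \C^{n^e}(x) \le \tfrac n2 + o(n)
  \quad\textnormal{and}\quad
  \min\big\{\Codd^{T(n)}(x),\, \Cev^{T(n)}(x)\big\} \ge \tfrac n2 - o(n).
\]
\end{enumerate}
\end{theorem}

\noindent
{\em Remarks.}
\begin{itemize}[leftmargin=*,label=--]
\item Both theorems become false for $\kappa(t) = t^\delta$ with any $\delta>0$, see proposition~\ref{prop:threshold}. Thus they locate the number of strings at which the chain rule starts to give polynomial-time algorithms by relativizing arguments.
\item The excess $n/2$ in theorem~\ref{th:gap} is the largest possible, because one player can use the program for $x$ and the other can store his $n/2$ bits. Without time bounds it cannot be reached~\cite[theorem 3]{Bauwens}.
\item These are oracle results. They do not decide whether the implications hold without an oracle.
\end{itemize}

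\noindent
{\em Proof structure.} Both oracles hide random data behind passwords. A program that reaches the data pays for the password with its length, and the price drops by a factor $k$ when the time bound is raised to a fixed power. Hence $k$ slower programs can each pay out of what the single fast program has spent. An efficient algorithm would have to guess the password, and for this it remains too long. In the first oracle a player pays once for the whole conversation. In the second he pays again for each question.

Section~\ref{sec:measures} adapts the argument of~\cite{BM} that splits a computable measure among the players. Section~\ref{sec:safes} defines the first oracle, and the last 2 sections prove the theorems.\footnote{Several ingredients are known. Wee~\cite{Wee} combines a PSPACE oracle with hidden random witnesses. Oracles with layers that answer questions about lower layers appear in~\cite{HN,Impagliazzo}. Counting descriptions to obtain lower bounds for oracle circuits goes back at least to~\cite{GT}. The new ingredient is the decreasing price.}

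\section{Definitions}\label{sec:def}

An oracle maps strings to strings. A machine writes a query, and in the next step the answer appears on a separate tape. Writing the query and reading the answer take time as usual. For each oracle $A$, consider the set of pairs $(q,1^a)$ for which the $a$-th bit of a self-delimiting code of $A(q)$ is~1. This set and $A$ simulate each other with polynomial overhead, so our results also hold for ordinary oracles. Circuits have gates for this set, and their size is the number of wires.

Fix a universal oracle machine $U$ that simulates all other machines with polynomial overhead. Logarithms are binary.

\begin{definition}
$\C^t(x|z)$ is the minimal length of a string $p$ such that $U(p,z)$ outputs $x$ within $t$ steps. The {\em online complexity} $\C^t_{j \bmod k}(x|z)$ is the minimal length of a $p$ such that for all $a \le |x|$ with $a \equiv j \pmod k$, the computation $U(p,z,x_1 \cdots x_{a-1})$ outputs $x_a$ within $t$ steps. We omit $z$ if it is empty, and write $\Codd^t = \C^t_{1 \bmod 2}$ and $\Cev^t = \C^t_{2 \bmod 2}$.
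\end{definition}

\noindent
{\em Remarks.}
\begin{itemize}[leftmargin=*,label=--]
\item In~\cite{BM} a player receives only the bits of his opponent. He can recompute his own bits, so this changes the time by a polynomial.
\item To derive \eqref{eq:chain} from \eqref{eq:online}, replace each bit $b$ of $y_j$ by $0^{j-1}b\,0^{k-j}$, and concatenate the results for $j = 1, \ldots, k$. The program of player $j$, together with $k$ and $|y_j|$, computes $y_j$ from $z, y_1, \ldots, y_{j-1}$.
\item To prove \eqref{eq:chain} or \eqref{eq:online}, we may assume that the complexity on the right is at most~$t$, since otherwise the programs on the left can store their outputs. We may also ignore finitely many $t$, by increasing the constants.
\end{itemize}

Both oracles use the following scale. Given a slow function $\kappa$ and an integer $c \ge 2$, let
\[
  t_i = 2^{c^i}, \qquad d_i = 4\kappa(t_i), \qquad \Lambda(T) = \prod_{i \ge 1,\; t_i \le T} d_i .
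\]
We call $i \ge 0$ a {\em level}. At level $i$ the price drops by the factor~$d_i$. Note that $\Lambda(T) = T^{o(1)}$, because $\log d_i = o(\log t_i)$ and $\log t_i$ grows geometrically.

\section{Splitting a computable measure}\label{sec:measures}

The next lemma is the argument of \cite{BM}, written for time bounds and $k$ players. It holds for every oracle.

\begin{lemma}\label{lem:split}
Let $Q$ map the strings of length at most $|x|$ to non-negative rationals, with $Q(x)>0$ and $Q(y) = Q(y0)+Q(y1)$ for $|y|<|x|$. Suppose that a program of length $a$ computes $Q(y)$ exactly from $(z,y)$ in time $T \ge |xz|+a+k$. Then for some $T' = T^{O(1)}$,
\[
  \sum_{j=1}^k \C^{T'}_{j \bmod k}(x|z) \le \log \frac{Q(\textnormal{empty})}{Q(x)} + ka + O(k \log T).
\]
\end{lemma}

\begin{proof}
Player $j$ starts with the interval $[0,1)$. At each of his positions, with preceding bits $y$, he cuts his interval in the proportion $Q(y0):Q(y1)$ and keeps the part that belongs to the actual bit. Let $P_j$ be the length of his final interval. Each ratio $Q(yb)/Q(y)$ along $x$ is used by exactly one player, thus $P_1 \cdots P_k = Q(x)/Q(\textnormal{empty})$.

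The final interval contains a binary fraction with $\lceil \log (1/P_j) \rceil$ digits. The program of the player consists of this fraction, the program for~$Q$, and $O(\log T)$ bits for $j$, $k$ and delimiters. On input $y$, it recomputes the current interval and outputs the bit whose part contains the fraction.
\qed
\end{proof}

We now explain why $\kappa$ must be slow. The search over short blocks in the following proof is the idea behind theorem~\ref{th:KK}.

\begin{proposition}\label{prop:threshold}
Let $\delta>0$. Suppose that relative to some oracle, \eqref{eq:chain} holds for empty $z$ and all $k \le t^\delta$. Then part \textnormal{(b)} of theorem~\ref{th:main} and part \textnormal{(b)} of theorem~\ref{th:gap} are false for this oracle.
\end{proposition}

\begin{proof}
After replacing $t$ by a power of itself, the rule applies to all $k \le t$. Let $n = |x| \le t$ and $b = \lceil h \log t \rceil$ for a large constant~$h$. Cut $x$ into $k = \lceil n/b \rceil$ blocks $y_j$ of length $b$, where the last may be shorter.

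Given the earlier blocks, assign to each candidate $y$ for block $j$ the weight $2^{-\min\{b,\, \C^{t'}(y | y_1, \ldots, y_{j-1})\}}$. The weights sum to at most $b+1$. Normalizing them defines a probability measure $P$ on $n$-bit strings. By trying all programs shorter than $b$, we can compute the probability of any prefix in time polynomial in~$t$. By \eqref{eq:chain},
\[
  \log \frac 1{P(x)} \le \C^t(x) + O(k \log (tb)) \le \C^t(x) + \frac n4 + O(\log t),
\]
if $h$ is large enough. Let $t$ be a polynomial of $n$. For large $n$, the test $P(x) \ge 2^{1-n}$ accepts all $x$ with $\C^t(x) \le n/2$, and it accepts at most half of all strings. Also, by lemma~\ref{lem:split}, the sum of the odd and even complexities with some polynomial time bound is at most $\C^t(x) + n/4 + O(\log n)$.
\qed
\end{proof}

\section{Safes and keys}\label{sec:safes}

We define the oracle of theorem~\ref{th:main}. For a length $n$, let $L = \lfloor n^\alpha/3 \rfloor$, and let $m = m(n)$ be the largest integer with
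\[
  10\, m\, \Lambda(2^m) \le L .
\]
Since $\Lambda(T) = T^{o(1)}$, we have $2^m = n^{\omega(1)}$. Fix $n_0 \ge 2$ such that $m$ is defined and $2^m \ge n$ for all $n \ge n_0$. We will prove the theorem with $s(n) = 2^{m/4}$.

In general we take $c=2$. If $\kappa$ is constant, then $\Lambda(2^m) \le m^\gamma$ for $\gamma = \log(4\kappa)/\log c$, and hence $m \ge \Omega(n^{\alpha/(1+\gamma)})$. In this case we take $c$ so large that $\alpha/(1+\gamma) > \beta$. This gives the last sentence of the theorem.

\begin{definition}
A {\em safe} is a pair $v = (n,u)$ with $n \ge n_0$ and $u \in \{0,1\}^{m(n)}$. We call $n$ its {\em size} and write $m_v = m(n)$. It has a {\em secret} $\omega_v \in \{0,1\}^n$, and a {\em password} $\pi_{v,i} \in \{0,1\}^L$ for each level $i$ with $t_i \le 2^{m_v}$. All secrets and passwords are uniformly random and independent. The {\em content} of the safe consists of $v$, the secret and the passwords.
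\end{definition}

The condition $z$ in \eqref{eq:online} may contain partial information about passwords. Therefore we must lower the price of every search for a key, whatever is already known. This leads to a recursive definition.

\begin{definition}
An {\em attempt of level $i$} is a triple $(i,D,\rho)$, encoded and padded to a string $q$ of length at least~$t_i$. It is a {\em key} for the safe $v = (n,u)$ if $|q| \ge n$, $t_i \le 2^{m_v}$, and the following holds.
\begin{itemize}
\item If $i=0$: $D = v$ and $\rho = \pi_{v,0}$.
\item If $i>0$: $\rho$ is a prefix of $\pi_{v,i}000\cdots$. Moreover, $D$ is a program without oracle that halts in space $|q|$ and prints a nonempty list of strings of length at most~$|q|$, and at least a fraction $2^{-d_i|\rho|}$ of the entries are keys for $v$ of level less than~$i$.
\end{itemize}
\end{definition}

The list may have exponential length and may contain repetitions. Informally, a search that would need $d_i r$ guessed bits is completed by guessing $r$ bits.

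The oracle answers 3 kinds of queries.
\begin{itemize}
\item On a quantified Boolean formula, it returns the truth value.
\item On a {\em public query} $1^T$, it returns the contents of all safes with $2^{m_v} \le T$.
\item On an attempt, it returns the contents of all safes for which the attempt is a key. We say that these safes are {\em opened}.
\end{itemize}
The contents are listed in order of increasing size. Note that given the content of $v$, one can decide in polynomial space whether a string is a key for~$v$. Indeed, the recursion has depth at most $i$, and at each depth we only need to run a program in small space and keep 2 counters.

\begin{lemma}\label{lem:key}
A fixed string is a key for $v$ with probability at most $2^{-10 m_v}$. This event depends only on the passwords of~$v$.
\end{lemma}

\begin{proof}
We show by induction that for an attempt of level $i$, the probability is at most $2^{-f}$ with $f = L/\Lambda(t_i)$. This suffices, because $t_i \le 2^{m_v}$ implies $f \ge 10 m_v$. For $i=0$ the claim is clear.

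Let $i>0$ and $r = |\rho|$. If $r \ge f$, then already the requirement on $\rho$ has probability at most $2^{-\min\{r,L\}} \le 2^{-f}$. Let $r<f$. The list is fixed, and by induction each entry is a key of lower level with probability at most $2^{-d_i f}$. By Markov's inequality, the requirement on the list has probability at most $2^{-d_i(f-r)}$. It does not depend on $\pi_{v,i}$. Hence both requirements hold with probability at most $2^{-r}\, 2^{-d_i(f-r)} \le 2^{-f}$.
\qed
\end{proof}

\begin{lemma}\label{lem:few}
Let $\mathcal L$ be a set of safes, and fix all random choices except for the passwords of these safes. Consider a deterministic algorithm that makes at most $M$ queries, and whose public queries never list a safe of~$\mathcal L$. It opens at least $a$ safes of $\mathcal L$ with probability at most
\[
  \Big( M \sum_{v \in \mathcal L} 2^{-10 m_v} \Big)^a .
\]
\end{lemma}

\begin{proof}
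Fix distinct $v_1, \ldots, v_a \in \mathcal L$ and numbers $h_1 \le \cdots \le h_a \le M$. We bound the probability that these are the first $a$ opened safes of $\mathcal L$, with ties broken in a fixed order, and that $v_b$ is first opened by query number~$h_b$.

Consider the run in which query number $h$ is answered as if the only safes in $\mathcal L$ were those $v_b$ with $h_b \le h$. If the event happens, then this run has the same first $h_a$ queries as the real one. In this run, query number $h_b$ depends only on the passwords of $v_1, \ldots, v_{b-1}$. Given these passwords, it is a key for $v_b$ with probability at most $2^{-10 m_{v_b}}$. Multiply these bounds, and sum over all choices of the $v_b$ and~$h_b$.
\qed
\end{proof}

\section{Proof of theorem~\ref{th:main}}

We show that each part holds with probability~1.

\subsection*{Additivity}

Let $t$ be large, $k \le \kappa(t)$, and let $p$ be a program of length $\ell = \C^t(x|z) \le t$ for $x$ given~$z$. Let $i$ be the first level with $t_i > t$. Then $t_i \le t^c$ and $d_i \ge 4k$, and all attempts in a computation of $t$ steps have level less than~$i$.

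Such a computation never sees a safe of size larger than~$t$. The procedure below ignores these safes, and since the answers are sorted, it spends no time on them. Let $T = t^{c+8}$. Call a safe of size at most $t$ {\em small} if $2^{m_v} \le T$, and {\em large} otherwise.

For a set $V$ of safes, the {\em $V$-run} of a program $p'$ consists of the first $t$ steps of $U(p',z)$ when the safes outside $V$ are removed from the oracle. It can be computed in polynomial space from the contents of~$V$. For a set $S$ of programs, the {\em list of $(S,V)$} has exactly $t$ entries for each $p' \in S$: the queries in its $V$-run, followed by empty strings. To {\em try $\rho$} means to make the attempt $(i,D,\rho)$, where $D$ prints this list. The attempt is padded to a length that exceeds $t_i$ and the space used by~$D$.

\medskip
\noindent
{\em The common procedure.} The input consists of $z$, $t$, $\ell$ and an advice string of length at most~$t$. The advice is a sequence of pairs $(\rho,h)$ with $1 \le |\rho| \le t$ and $1 \le h \le t^2$, each written with $|\rho| + 3\lceil \log t \rceil$ bits. Initially, $S = \{0,1\}^\ell$ and $V$ is the set of small safes, whose contents are obtained by the public query~$1^T$.
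\begin{enumerate}
\item Try all $\rho$ with $|\rho| \le 5 \lceil \log t \rceil$. If this opens new safes, add them to $V$ and repeat this step.
\item If the advice is used up, stop. Otherwise read the next pair $(\rho,h)$ and try~$\rho$. Let $v$ be the $h$-th new safe that is opened. Keep in $S$ only the programs whose $V$-run contains a key for~$v$. Then add the new safes to $V$ and go to step~1.
\end{enumerate}
The procedure also stops if the advice does not make sense, or if more than $t^2$ large safes have been opened. We call the latter an {\em overflow}.

The procedure runs in time polynomial in~$t$. Indeed, $V$ has at most $tT + t^2$ elements, each with a content of length $O(t^2)$. The set $S$ is described by at most $t$ pairs $(V,v)$, so $D$ has polynomial length and uses polynomial space. Step~1 is executed $O(t^2)$ times with $O(t^5)$ attempts each. In particular, there are at most $T$ queries.

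\medskip
\noindent
{\em There is no overflow.} Apply lemma~\ref{lem:few} to the large safes. There are $2^{m(n)}$ safes of size $n$, thus
\[
  T \sum_{v \textnormal{ large}} 2^{-10 m_v} \;\le\; \sum_{n \ge n_0} 2^{-8m(n)} \;\le\; \sum_{n \ge 2} n^{-8} \;\le\; \tfrac 12 .
\]
Hence a fixed input causes an overflow with probability at most $2^{-t^2}$. For each $t$ there are $2^{O(t)}$ inputs. By the Borel--Cantelli lemma, with probability~1, for all large $t$ no input causes an overflow. We assume this from now on.

\medskip
\noindent
{\em The advice.} We construct it pair by pair. If $a$ denotes its current length, we maintain
\begin{equation}\label{eq:invariant}
  p \in S \qquad\textnormal{and}\qquad \log |S| + ka \le \ell .
\end{equation}
This holds initially, and it guarantees $a \le t$.

Suppose that the procedure arrives at step~2. If the $V$-run of $p$ contains no key for a safe outside $V$, then it equals the real run, and we end the advice. Otherwise let $v \notin V$ be a safe for which it contains a key. This safe is large, so it has a password of level~$i$. Since $p \in S$, the keys for $v$ form a fraction $\phi>0$ of the list of $(S,V)$. Let $r \ge 0$ be minimal with $\phi \ge 2^{-d_i r}$, and let $\rho$ be the $r$-bit prefix of $\pi_{v,i}000\cdots$.

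Trying $\rho$ opens~$v$. The last execution of step~1 used the same list and did not open $v$, thus $r > 5\lceil \log t \rceil$. The fraction of programs in $S$ whose $V$-run contains a key for $v$ is at most
\[
  t \phi \;<\; t\, 2^{-d_i(r-1)} \;\le\; 2^{-d_i r/2} \;\le\; 2^{-2kr},
\]
and $p$ is one of them. Together with \eqref{eq:invariant}, this implies $k(a+2r) \le \ell$.

A pair $(\rho,h)$ takes at most $2r$ bits, so it fits in the advice. Trying $\rho$ opens at most $t^2$ new safes, because otherwise appending $(\rho,1)$ would cause an overflow. Hence some $h \le t^2$ selects~$v$, and we append $(\rho,h)$. Then $ka$ grows by at most $2kr$ and $\log |S|$ drops by at least $2kr$. Thus \eqref{eq:invariant} is preserved. Since $S$ shrinks each time, the construction ends.

\medskip
\noindent
{\em The players.} For the final $S$ and $V$, let $Q(y)$ be the number of programs in $S$ whose $V$-run outputs a string of length $|x|$ with prefix~$y$. Then $Q(\textnormal{empty}) \le |S|$, and $Q(x) \ge 1$ because of~$p$. A program of length $a + O(\log t)$ computes $Q$ in polynomial time: it executes the common procedure, and then performs a computation in polynomial space using quantified Boolean formulas. By lemma~\ref{lem:split} and \eqref{eq:invariant},
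\[
  \sum_{j=1}^k \C^{t'}_{j \bmod k}(x|z) \le \log |S| + ka + O(k \log t) \le \ell + O(k \log t).
\]
This proves part~(a).

\subsection*{Hardness}

\begin{lemma}\label{lem:pseudo}
With probability 1, the following holds for all large $n$ and $N = 2^{m(n)}$. For each circuit $E$ of size at most $N^{1/3}$, and for uniformly random $u \in \{0,1\}^{m(n)}$ and $y \in \{0,1\}^n$,
\[
  \big| \Pr[E(u,\omega_{(n,u)}) = 1] - \Pr[E(u,y) = 1] \big| \le 3N^{-1/4}.
\]
\end{lemma}

\begin{proof}
There are at most $2^a$ such circuits for some integer $a = \Theta(N^{1/3} \log N)$. Write $\omega_u = \omega_{(n,u)}$. For the analysis, draw for each $u$ a random $n$-bit string $y_u$, independently of everything else. We exclude 3 events.

First, consider the algorithm that evaluates $E$ on all $2N$ inputs $(u,\omega_u)$ and $(u,y_u)$. Apply lemma~\ref{lem:few} to the safes of size~$n$. This is allowed, because the secrets are fixed in that lemma and the public queries of $E$ are shorter than~$N$. Since $2N^{4/3} \cdot N \cdot N^{-10} \le 1/4$, the algorithm opens $a$ of these safes with probability at most~$4^{-a}$. For a set $W$ of safes of size $n$, let $E_W$ be the function that $E$ computes when the other safes of size $n$ are removed. Then except with probability $2^{-a}$, each $E$ agrees on these $2N$ inputs with some $E_W$ with $|W|<a$.

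Second, fix $E$ and $W$, the contents of $W$, and the safes of other sizes. This determines $E_W$. For $(n,u) \notin W$, the differences $E_W(u,\omega_u) - E_W(u,y_u)$ are independent and have mean~0. By Hoeffding's inequality, their sum exceeds $N^{3/4}$ in absolute value with probability at most $2\exp(-\sqrt N/2)$. There are at most $2^a N^a = 2^{o(\sqrt N)}$ pairs $(E,W)$, so we can exclude this for all of them.

Third, fix the oracle. By the same inequality, except with probability $2^{-\Omega(\sqrt N)}$, for each $E$ the sum $\sum_u E(u,y_u)$ is within $N^{3/4}$ of $N \Pr[E(u,y)=1]$.

Outside these events, the difference in the lemma is at most $(a + 2N^{3/4})/N \le 3N^{-1/4}$. Since $N \ge n$, the probabilities of the events have a finite sum over~$n$.
\qed
\end{proof}

A program that contains $n$, $u$ and $\pi_{(n,u),0}$ obtains the secret $\omega_{(n,u)}$ in polynomial time with a single attempt of level~0. Its length is $L + m + O(\log n) \le n^\alpha$. Hence a circuit as in part~(b) accepts all secrets of length $n$, and lemma~\ref{lem:pseudo} implies~(b).

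For part (c), take the language of all $w$ for which $\omega_{(n,u)}$ starts with~1, where $n = |w| \ge n_0$ and $u$ is the $m(n)$-bit prefix of~$w$. It is in NP, because a key of level~0 is a witness. Given a circuit for this language, fix the last $n-m$ input bits so that its success probability does not decrease. Apply lemma~\ref{lem:pseudo} to the circuit $E(u,y)$ that compares the result on $u$ with the first bit of~$y$. For random $y$ it accepts with probability $1/2$. This gives (c), and theorem~\ref{th:main} is proven.

\section{Proof of theorem~\ref{th:gap}}

We use the levels of section~\ref{sec:def} with $c=2$.

\medskip
\noindent
{\em The strings.} Let $n = 2b^4$ for an integer $b \ge 1$. A {\em seed} is a sequence $u = (u_1, \ldots, u_{b^3})$ of $b$-bit strings, so it has $n/2$ bits. Let $G_n$ assign to each nonempty prefix $(u_1, \ldots, u_j)$ of a seed an independent random {\em block} of $2b$ bits. The seed defines the $n$-bit string
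\[
  x(u) = G_n(u_1)\, G_n(u_1,u_2) \cdots G_n(u_1, \ldots, u_{b^3}).
\]

\noindent
{\em The oracle.} A {\em request of size $n \ge 0$ and level $i$} requires $n \le t_i$, and has one of the 2 forms below. Each request has its own independent random {\em ticket} of length
\[
  f(n,i) = \big\lfloor \sqrt n / \Lambda(t_i) \big\rfloor .
\]
A query of level $i$ consists of a request, including its size, and a string~$\rho$. It is encoded and padded in a fixed way to length exactly~$t_i$. The query is {\em successful} if $\rho$ is the ticket of the request, and then the oracle returns a 1 followed by the answer to the request. On all other strings it returns the empty string. Let $B_n$ be the same oracle, except that all queries of size larger than $n$ fail.

Let $S(n,t,\ell)$ be the set of $\ell$-bit programs that with oracle $B_n$ halt within $t$ steps and, if $n>0$, make a successful query of size~$n$. Let $Q(y_1, \ldots, y_j)$ be the number of these programs whose output is a tuple that starts with $y_1, \ldots, y_j$. The requests of size $n$ are the following.
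\begin{itemize}
\item A seed $u$, if $n = 2b^4$. The answer is $x(u)$.
\item A tuple $(t,\ell,y_1, \ldots, y_{j-1},r)$ with $t<t_i$. Sort the strings $y$ for which $Q(y_1, \ldots, y_{j-1},y)>0$ by decreasing value, with ties in lexicographic order. The answer is the $r$-th string, or the empty string if there is none.
\end{itemize}
The definition is not circular, because a computation of $t<t_i$ steps only makes queries of lower levels. By induction on the level, we have 2 properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The answer to a request of level $i$ has at most $t_i$ bits, and does not depend on tickets of level $i$ or higher.
\item $B_n$ depends only on the tickets of size at most $n$ and on the $G_{n'}$ with $n' \le n$.
\end{enumerate}

\subsection*{The chain rule}

Given $t$, let $i$ be the first level with $t_i \ge c_0 t$. Here $c_0 \ge 2$ is a constant that is large enough for the queries below to fit. Then $t_i = O(t^2)$. We claim that with probability~1, for all large $t$ and all $n,\ell \le t$,
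\begin{equation}\label{eq:rare}
  |S(n,t,\ell)| \le t^5\, 2^{\ell - f(n,i-1)} .
\end{equation}
For $n=0$ this is trivial. Let $n>0$. Until the first successful query of size $n$, a run with $B_n$ equals the run with $B_{n-1}$. By (ii), the latter is independent of the tickets of size~$n$. It has at most $t$ queries, all of level less than~$i$. Hence a fixed program is in $S(n,t,\ell)$ with probability at most $t\, 2^{-f(n,i-1)}$. By Markov's inequality, \eqref{eq:rare} fails with probability at most $t^{-4}$. The sum over $n$, $\ell$ and $t$ is finite, and the claim follows.

Let $p$ be a shortest program that outputs $(y_1, \ldots, y_k)$ in $t$ steps, where $k \le \kappa(t)$ and $\ell = |p| \le t$. Let $n \le t$ be the largest size of a successful query of $p$, or $0$ if there is none. The run of $p$ is the same with $B_n$, thus $p \in S(n,t,\ell)$.

Let $r_j$ be the position of $y_j$ in the sorted list for $y_1, \ldots, y_{j-1}$. Then
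\[
  r_j \le \frac{Q(y_1, \ldots, y_{j-1})}{Q(y_1, \ldots, y_j)},
  \qquad\textnormal{and hence}\qquad
  r_1 \cdots r_k \le |S(n,t,\ell)| .
\]
The program for $y_j$ contains $n$, $t$, $\ell$, $r_j$, and the ticket of the request of size $n$ and level $i$ whose answer is $y_j$ in this way. It makes one query and runs in polynomial time. The $k$ tickets have total length $k f(n,i) \le f(n,i-1)$. By \eqref{eq:rare}, the programs have total length at most $\ell + O(k \log t)$. This proves part~(a).

\subsection*{Odd and even complexity}

Let $n = 2b^4$ be large. A seed $u$ and one ticket are enough to obtain $x(u)$ with a query of length $O(n^2)$. Thus for some constant $e$ and all seeds,
\[
  \C^{n^e}(x(u)) \le n/2 + \sqrt n + O(\log n).
\]
Let $T = T(n)$ be a polynomial. We may assume $T \ge n$. Fix all tickets of size less than $n$ and all $G_{n'}$ with $n'<n$. By (ii), this fixes the replies to all queries of size less than~$n$. Call a query {\em relevant} if it has size at least $n$ and length at most~$T$. Its level satisfies $n \le t_i \le T$, so only $O(1)$ levels occur. Its ticket has at least $n^{1/3}$ bits, because $\Lambda(T) = n^{o(1)}$.

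An {\em experiment} is given by a program $p$ of length at most $n$, a parity, and a string $y$ that consists of fewer than $b^3$ blocks. It runs $p$ for $T$ steps on all extensions of $y$ by fewer than $2b$ bits. Its {\em result} is the set of all blocks in which, after $y$, the program correctly predicts all bits of the given parity. The result has at most $2^b$ elements, since such a block is determined by its other bits. An experiment is described by $O(n)$ bits and makes at most $M = 2^{2b}T = 2^{O(n^{1/4})}$ queries.

The {\em record of level $i$} of an experiment has an entry for each distinct successful relevant query of this level. The entry contains the position of its first occurrence among all queries, and the answer. It takes $O(T)$ bits.

\begin{lemma}\label{lem:record}
There is a polynomial $A = A(n)$ such that except with probability $O(2^{-n})$, each experiment together with all its records is described by at most $A$ bits.
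\end{lemma}

\begin{proof}
We go through the levels from the highest to the lowest. Let $a \ge n$ be the bound obtained so far for an experiment together with its records of the levels above~$i$. For the highest level, $a = O(n)$.

Fix all random choices except for the tickets of level $i$ and size at least~$n$. Each string of at most $a$ bits that encodes an experiment and records of the levels above $i$ defines a {\em replay}. It executes the experiment, but relevant queries of level above $i$ are answered from the records. Such a query succeeds only if it is made at a listed position, or repeats a query from a listed position. All other queries go to the oracle. For the true records, the replay equals the experiment.

By (i) and (ii), a replay depends on the remaining tickets only through the success or failure of relevant queries of level~$i$. Hence the positions of the first $a$ distinct successful ones determine these queries. They belong to distinct requests, whose tickets are independent. Thus a fixed replay has $a$ such queries with probability at most $(M 2^{-n^{1/3}})^a \le 8^{-a}$.

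There are fewer than $2^{a+1}$ replays. Except with probability $2^{-a} \le 2^{-n}$, none of them has $a$ such queries, and then all records of level $i$ have $O(aT)$ bits. After $O(1)$ levels the bound is still a polynomial.
\qed
\end{proof}

An experiment and all its records determine the result, without any use of~$G_n$. Let $\mathcal Y$ be the family of all sets of at most $2^b$ blocks that are obtained in this way from strings of at most $A$ bits. This family does not depend on $G_n$ and has fewer than $2^{A+1}$ members. If the conclusion of lemma~\ref{lem:record} holds, it contains the results of all experiments.

Fix $Y \in \mathcal Y$ and a proper prefix $(u_1, \ldots, u_j)$ of a seed. For the $2^b$ values of $u_{j+1}$, the events $G_n(u_1, \ldots, u_{j+1}) \in Y$ are independent, and each has probability at most~$2^{-b}$. At least $A+n$ of them happen with probability at most
\[
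  \binom{2^b}{A+n}\, 2^{-b(A+n)} \le \frac 1{(A+n)!} \le 2^{1-A-n}.
\]
There are fewer than $2^{n/2}$ proper prefixes. Summing over them and over $\mathcal Y$ gives at most $2^{2-n/2}$. By the Borel--Cantelli lemma, with probability~1, for all large $n$ neither this event nor the one in lemma~\ref{lem:record} happens. This holds for all polynomials $T$ at once, since it suffices to consider countably many.

Now fix a program $p$ of length at most $n$ and a parity, and consider the seeds $u$ for which $p$ predicts all bits of this parity in $x(u)$ within time~$T$. Suppose that such a seed starts with $(u_1, \ldots, u_j)$. Then block $j+1$ of $x(u)$ lies in the result of the experiment in which $y$ consists of the first $j$ blocks. Thus there are fewer than $A+n$ possible values of $u_{j+1}$. The number of these seeds is therefore at most
\[
  (A+n)^{b^3} = 2^{O(n^{3/4} \log n)} .
\]
There are $2^{n/2}$ seeds in total. Hence for some seed, no program shorter than $n/2 - O(n^{3/4} \log n)$ works for either parity. This proves part~(b) and completes the proof of theorem~\ref{th:gap}.

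\end{document}
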